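# On the Storage–Index Coding Duality Gap of Directed Graphs over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazumdar showed that, on a directed graph with $n$ vertices, the length of an optimal $q$-ary index code exceeds the redundancy of an optimal recoverable storage code by at most $\log_q n+O(1)$ symbols. We show that the leading term cannot be improved over any finite field. For every $n$ we construct one directed graph whose gap is at least $\lambda-O(\log^2(\lambda+2))$, where $\lambda=\log_q n$, for all prime powers $q$ simultaneously. The largest gap over directed graphs is therefore $(1+o(1))\log_q n$ whenever $q=n^{o(1)}$. It follows that vector codes need $\Omega(\log_q n)$ symbols per vertex to bring the gap down to one on all directed graphs. This matches the known sufficient vector length up to a constant factor.

## I. Introduction

In Mazumdar's model of distributed storage [8], [9], the servers are the vertices of a directed graph. Each server holds one symbol, and a lost symbol must be recoverable from the symbols of its neighbors. The main theorem of [8] says that this problem is approximately dual to index coding on the same graph, with an additive error of about $\log_q n$.

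The error term decreases as the alphabet grows. It is deduced in [8, Sec. IV] that, for fixed $q$, storing vectors of $O(\log n)$ symbols brings the error down to one. The duality is exact for vector linear codes [11], and also in the limit of long vectors [9], [2]. One might therefore suspect that the error is an effect of very small alphabets, and that much shorter vectors would remove it. We show that this is false: in the worst case, the error decays only as fast as [8] guarantees, until it is a bounded number of symbols.

### A. Index coding and the duality gap

Let $G$ be a loopless directed graph on $n$ vertices, and let $N(v)$ be the out-neighborhood of $v$. An *index code* of length $m$ [3] is a map $\phi:\mathbb F_q^n\to\mathbb F_q^m$ such that, for every $v$, the symbol $x_v$ is determined by $\phi(x)$ and the symbols of $x$ on $N(v)$. The least possible length is $\mathrm{INDEX}_q(G)$. Write $\mathrm{RDSS}_q(G)$ for the largest dimension of a storage code on $G$, defined in the next section. We study the *duality gap*
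$$\Delta_q(G)=\mathrm{INDEX}_q(G)+\mathrm{RDSS}_q(G)-n .$$
No linearity is assumed of either code.

### B. Organization

Section II states the main theorem and compares it with earlier work. Section III proves it, and Section IV treats vector codes. Throughout, $q$ is a prime power, $\log$ has base 2, and all implied constants are absolute.

## II. Recoverable distributed storage systems

A set of words *obeys the rule* $N\to v$ if any two of its words that agree on the coordinates $N$ also agree at $v$. A rule with several coordinates on the right abbreviates one rule for each of them.

**Definition 1.** An *RDSS code* on $G$ is a set $\mathcal C\subseteq\mathbb F_q^n$ that obeys $N(v)\to v$ for every vertex $v$. The maximum of $\log_q|\mathcal C|$ is $\mathrm{RDSS}_q(G)$.

Let $\chi_q(G)$ be the least number of RDSS codes that cover $\mathbb F_q^n$, and put
$$\rho_q(G)=q^{\mathrm{RDSS}_q(G)-n},\qquad \theta_q(G)=\chi_q(G)\rho_q(G)\ge1 .$$
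Every fiber of an index code is an RDSS code. Hence $\Delta_q(G)\ge\log_q\theta_q(G)$.

**Theorem 1** ([8, Thm. 1], following [1]). *Up to rounding the length to an integer,*
$$0\le\Delta_q(G)\le\log_q\min\{n\ln q,\ 1+\mathrm{RDSS}_q(G)\ln q\}.$$

With rounding included, this gives $\Delta_q(G)\le\log_q n+2$. Our main result is a nearly matching lower bound.

**Theorem 2.** *There is a constant $c_0$ with the following property. For every $n$ there is a directed graph $G_n$ on $n$ vertices such that, for every prime power $q$,*
$$\Delta_q(G_n)\ge\log_q\theta_q(G_n)\ge\lambda-c_0\log^2(\lambda+2),\qquad\lambda=\log_q n .$$

### A. Relation to earlier results

In the language of Alon et al. [1], $\theta_q(G)$ is the ratio of the chromatic number of the confusion graph to its fractional chromatic number. They show that $\theta_2>1$ for the pentagon and the complements of longer odd cycles, but the ratio is bounded in those examples. They also obtain a gap of $\frac12\log\log n-O(1)$ bits in a more general binary model, where many receivers may request the same message. I know of no published family of graphs with an unbounded gap over any alphabet.

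Large alphabets give a covering two kinds of freedom. First, the alphabet can be permuted separately at each vertex, which for $q>2$ produces many codes besides translations. Second, when $q$ is composite, codes over smaller alphabets can be multiplied together. A lower bound for coverings by translations of one code therefore does not suffice. We construct graphs on which the shape of every RDSS code can be controlled.

Several ingredients have precedents. Imposing algebraic structure through recovery constraints is in the spirit of the matroidal networks of [4]. The gadget of Section III-C is a repeated, quantitative form of the butterfly conversion to multiple unicast of Dougherty and Zeger [5]; see [7] for a related conversion in index coding. Lemma 7 starts from the positivity argument behind the Plotkin bound. Escaping each member of a covering through a coordinate of its own is the usual diagonal argument for domination in products of complete graphs [10].

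## III. The proof of the lower bound

Theorem 2 rests on two lemmas. The first is a simple averaging statement about disjoint unions.

**Lemma 3.** $\theta_q(G\sqcup G')\ge\theta_q(G)$.

*Proof.* Projections of an RDSS code to $G$ and to $G'$ are RDSS codes. So is the product of RDSS codes on $G$ and $G'$. Hence $\rho_q(G\sqcup G')=\rho_q(G)\rho_q(G')$.

Take an optimal covering for $G\sqcup G'$. Some word on $G'$ lies in the projections of at most $\chi_q(G\sqcup G')\rho_q(G')$ of its members. The projections of those members to $G$ cover all words on $G$, so this number is at least $\chi_q(G)$. ∎

**Lemma 4.** *For every $q$ and every integer $k\ge1$, there is a directed graph $G$ with at most $q^k(qk)^{c_1}$ vertices and*
$$\log_q\theta_q(G)\ge k-O(\log^2(k+1)).$$
*Here $c_1$ is an absolute constant.*

*Proof of Theorem 2.* For each prime power $q\le n$, let $k=\lfloor\lambda-2-c_1(1+\log\lambda)\rfloor$. If $k\ge1$, take the graph of Lemma 4, which has at most $n/q^2$ vertices. Since $\sum_{q\ge2}q^{-2}<1$, the disjoint union of all these graphs can be padded with isolated vertices to a graph $G_n$ on $n$ vertices.

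Lemma 3 gives the bound for every $q$ that contributed a graph. For every other $q$, the number $\lambda$ is bounded by an absolute constant, and the bound follows from $\theta_q\ge1$ when $c_0$ is large. ∎

The graph of Lemma 4 is assembled from smaller graphs whose words have the form $(y,z)$. Here $z=(z_1,\dots,z_t)$ consists of $t$ *blocks* of symbols, and $y$ collects the remaining symbols. A *piece* is a set
$$\{(y,z):\ y=y^0,\ \ z_j=\zeta_j,\ \ z_i\ne\zeta_i\text{ for all }i\in J\},\qquad j\notin J .$$
The pair $(j,\zeta_j)$ is its *anchor*, and the pairs $(i,\zeta_i)$ with $i\in J$ are its *holes*. The piece is *punctured* if $|J|\ge t/3$, and *plain* otherwise.

The next lemma gives a graph on which every nearly optimal code is covered mostly by punctured pieces.

**Lemma 5.** *Let $1\le d\le k$, and put $t=q^d$, $Q=q^{d+3}$ and $\epsilon=q^{-k}$. There are a number $M$ and a directed graph $\Gamma_{d,k}$, with at most $t(qk)^{O(1)}$ vertices and with $t$ blocks $z_i\in\mathbb F_q^{d+3}$, such that:*

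1. *Some RDSS code has size $M$.*
2. *For every RDSS code $\mathcal C$ there is $\eta\in[0,1]$ with $|\mathcal C|\le(1-\eta+\epsilon)M$. Moreover, $\mathcal C$ is covered by at most $3qM/Q^{t-1}$ pieces, of which at most $8q(\eta+\epsilon)M/Q^{t-1}$ are plain.*

Lemma 5 is proved in Sections III-A to III-C. We first show how it is used.

*Proof of Lemma 4.* Choose $\ell$ with $2^{\ell-1}\le k<2^\ell$. For $0\le r<\ell$, set
$$L_r=q^{2^r},\qquad d_r=k+1-2^r,\qquad t_r=q^{d_r},\qquad Q_r=q^3t_r .$$
Let *level $r$* consist of $L_r$ disjoint copies of $\Gamma_{d_r,k}$, and let $G$ be the disjoint union of the levels. The size bound holds because $L_rt_r=q^{k+1}$. Put $\bar Q=\prod_{r<\ell}Q_r$ and $t_\ell=1$. Then
$$L_0\cdots L_{r-1}\ge q^k/t_r\qquad(0\le r\le\ell).\tag{1}$$

Fix a covering by $\chi_q(G)$ RDSS codes. Apply Lemma 5 to the projection of each code to each copy. We show that if $\theta_q(G)$ is small, then some word is uncovered.

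*Step 1: fixing most coordinates.* In each level choose one copy uniformly at random and call it *open*. Assign uniform random values to all vertices except those in the blocks of the open copies. All these choices are independent.

Consider one code $\mathcal C$ and one level. A piece in the cover of the projection of $\mathcal C$ to the open copy *survives* if:

- its $y^0$ is the chosen value of $y$; and
- on each other copy of that level, the chosen word lies in the projection of $\mathcal C$.

Drop the subscript $r$ for the moment. Let $n'$ be the number of vertices in one copy, and let $\mu=M/q^{n'}$. A given $y^0$ is chosen with probability $Q^t/q^{n'}$. Since $\epsilon\le1/L$, the expected number of surviving pieces is at most
$$3qQ\mu^L(1+\epsilon)^L\le60qQ\mu^L.\tag{2}$$
Let $\eta_1,\dots,\eta_L$ be the parameters of the projections of $\mathcal C$. The expected number of surviving plain pieces is at most
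$$\frac{8qQ\mu^L}{L}\sum_{l=1}^L(\eta_l+\epsilon)\prod_{l'\ne l}(1-\eta_{l'}+\epsilon)\le\frac{60qQ\mu^L}{L}.\tag{3}$$
Indeed, the sum is part of the expansion of $\prod_l[(\eta_l+\epsilon)+(1-\eta_l+\epsilon)]=(1+2\epsilon)^L\le e^2$.

A *trace* consists of a code of the covering and one of its surviving pieces from each level. We regard it as the set of assignments to the open blocks that satisfy the anchor and hole conditions of these $\ell$ pieces. The traces cover all assignments to the open blocks.

The *type* of a trace is the first level at which its piece is punctured, or $\ell$ if there is no such level. Let $X_r$ be the number of traces of type at least $r$. The levels are independent, and $\prod_r\mu_r^{L_r}\le\rho_q(G)$. Thus (1)–(3) give
$$\mathbb E X_r\le\theta_q(G)(60q)^\ell q^{-k}\,\bar Q\,t_r .$$
By Markov's inequality we can fix the random choices so that
$$X_r\le\beta\bar Qt_r\quad(0\le r\le\ell),\qquad\text{where }\beta=2(\ell+1)\theta_q(G)(60q)^\ell q^{-k}.$$

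*Step 2: escaping all traces.* Put $\Lambda=6q^4(k+3)(\ell+2)$. Suppose, for a contradiction, that
$$\beta(\Lambda+1)^\ell\le\frac1{24(\ell+1)}.\tag{4}$$
Give every open block an independent uniform *default* value. Independently, *mark* each pair (open block, value) in level $r$ with probability $\min\{1,\Lambda/Q_r\}$.

Call a trace *active* if each of its $\ell$ anchors is a default or is marked. This has probability at most $(\Lambda+1)^\ell/\bar Q$. By (4) and Markov's inequality, the following event has probability at least $3/4$:

> (E) For every $r\le\ell$, fewer than $t_r/6$ traces of type $r$ are active.

In particular, under (E) no trace of type $\ell$ is active.

Start from the default assignment, with no block frozen and no mark inspected. While the current assignment lies in a trace, let $T$ be the first such trace in a fixed order, and let $r$ be its type. Proceed as follows.

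- If $r=\ell$, fail.
- Otherwise, consider the holes of the level-$r$ piece of $T$ that lie in unfrozen blocks and have not yet been inspected. Inspect their marks one at a time.
- At the first marked hole $(i,\zeta_i)$, set $z_i=\zeta_i$ and freeze block $i$. If there is none, fail.

Every value in use is a default or is marked, so only active traces are treated. A successfully treated trace never contains the assignment again. Hence the procedure terminates, and under (E) it freezes fewer than $t_r/6$ blocks of level $r$.

Suppose that (E) holds and the procedure fails at $T$, necessarily of type $r<\ell$. More than $t_r/6$ of the level-$r$ holes of $T$ lie in unfrozen blocks, and all of these have been inspected. No inspected hole of $T$ was marked, since such a hole would have been adopted permanently. So the first $\lceil t_r/6\rceil$ inspections of level-$r$ holes of $T$, over the whole run, were all negative.

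Each inspection reveals a fresh independent mark. For a fixed $T$, this event therefore has probability at most
$$\exp(-\Lambda/(6q^3))\le q^{-(k+3)(\ell+2)}.$$
There are $X_0\le\bar Qq^k\le q^{(k+3)(\ell+1)}$ traces. The total probability of failure is thus at most $1/4+q^{-(k+3)}<1$. Some assignment lies in no trace, which is a contradiction.

So (4) is false, and
$$\theta_q(G)>\frac{q^k}{48(\ell+1)^2\,\big(60q(\Lambda+1)\big)^\ell}\ge q^k(qk)^{-O(\ell)}.$$
Since $\ell\le1+\log k$, the lemma follows. ∎

### A. Rules whose large solutions have holes

Keep the notation of Lemma 5, and index the blocks by $\mathbb F_q^d$. Write $z_{i,c}$ for symbol $c$ of block $i$. We first study an idealized problem, in which $y$ is replaced by a triple
$$\omega=(j,a,w)\in\mathbb F_q^d\times\mathbb F_q^{d+3}\times\mathbb F_q .$$
Let $e_i=e_i(\omega)$ be $1$ if $j=i$ and $0$ otherwise. For now we allow functions of $\omega$ to serve as coordinates. A set $B$ of pairs $(\omega,z)$ is *admissible* if it obeys the following rules for all $i$ and $c$:

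- (R1) $(z_i,a)\to e_i$;
- (R2) $(z_{i,c},e_i)\to e_ia_c$;
- (R3) $z\to w$;
- (R4) $(\text{the other symbols of }z,\ a,\ e_i,\ (1-e_i)w)\to z_{i,c}$.

Let $B^*$ consist of the pairs in which $z_j=a$, no other block equals $a$, and $w$ is the sum of all symbols of $z$. This set is admissible. For (R4), note that $z_{i,c}=a_c$ when $e_i=1$, and that otherwise $z_{i,c}$ is found from the sum $w$. Since $t/Q\le1/8$,
$$|B^*|=tQ(Q-1)^{t-1}\ge\tfrac78\,tQ^t\ge Q^t.\tag{5}$$

**Lemma 6.** *Every admissible $B$ satisfies $|B|\le|B^*|$. It is covered by at most $2q|B^*|/Q^{t-1}$ pieces, of which at most $8q(|B^*|-|B|)/Q^{t-1}$ are plain.*

*Proof.* By (R2), there are maps $f_{i,c}:\mathbb F_q\to\mathbb F_q$ such that every member of $B$ has $a_c=f_{j,c}(z_{j,c})$. Let $f_i$ act on block $i$ by applying the maps $f_{i,c}$ symbol by symbol.

Let $J_a$ be the set of indices $i$ for which $f_i^{-1}(a)$ is a single point $\zeta_{i,a}$ and some member of $B$ begins with $(i,a)$. Such a member has $z_i=\zeta_{i,a}$. By (R1), every member beginning with $(j,a)$ therefore satisfies
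$$z_i\ne\zeta_{i,a}\qquad\text{for all }i\in J_a\setminus\{j\}.\tag{6}$$
Put $n_a=|J_a|$, $E=\sum_a(t-n_a)$ and $\tau=1-1/Q$.

We count the members beginning with $(j,a)$. By (R3), it suffices to count their values of $z$.

- If $j\in J_a$, then (6) leaves at most $Q^{t-1}\tau^{n_a-1}$ values.
- If $j\notin J_a$, there are at most $\frac12|f_j^{-1}(a)|Q^{t-1}$ values. Indeed, if there is any, then the product set $f_j^{-1}(a)$ has a factor of size at least two, say factor $c$. By (R4), the symbol $z_{j,c}$ is determined by the rest of $z$.

Since $\sum_{j,a}|f_j^{-1}(a)|=tQ$, the preimages in the second case have total size $E$. With $F(u)=u\tau^{u-1}$, we get
$$|B|/Q^{t-1}\le\sum_aF(n_a)+E/2 .$$
For integers $0\le u<t$,
$$F(u+1)-F(u)=\tau^{u-1}\Big(1-\frac{u+1}Q\Big)\ge\Big(\frac78\Big)^2>\frac34 .$$
Hence $F(n_a)\le F(t)-\frac34(t-n_a)$. As $|B^*|=Q^tF(t)$, it follows that
$$|B|\le|B^*|-EQ^{t-1}/4.\tag{7}$$

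For each triple $(j,\zeta,w)$, put $a=f_j(\zeta)$. Take the piece with $\omega=(j,a,w)$, anchor $(j,\zeta)$ and the holes in (6). These $qtQ$ pieces cover $B$, and (5) bounds their number as claimed.

If $n_a>t/2$, the piece has at least $\lfloor t/2\rfloor\ge t/3$ holes. Exactly $E$ pairs $(j,\zeta)$ have $j\notin J_a$. Among the other pairs, those with $n_a\le t/2$ number $\sum_{a:\,n_a\le t/2}n_a\le E$. So at most $2qE$ pieces are plain, and (7) completes the proof. ∎

### B. Forcing a nonlinear encoding

In a storage code, nothing obliges a vertex to hold a prescribed function of $\omega$. We now impose this by further rules.

Let $\Sigma=\mathbb F_q^8$, identified linearly with the field $\mathbb F_{q^8}$. Define
$$\iota(\sigma)=(1,\sigma,\dots,\sigma^5)\in\mathbb F_{q^8}^6\cong\mathbb F_q^{48}.$$
By the Vandermonde determinant, any six distinct images are linearly independent. Let $\mathcal H$ be the space of linear functionals on $\mathbb F_q^{48}$, and put
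$$H_{\sigma\sigma'}=\{h\in\mathcal H:\ h(\iota\sigma)=h(\iota\sigma')\}.$$
Thus $H_{\sigma\sigma}=\mathcal H$. For $\sigma\ne\sigma'$, the set $H_{\sigma\sigma'}$ is a hyperplane, and it determines the pair $\{\sigma,\sigma'\}$.

A *window* is a family of coordinates indexed by $\mathcal H$. The *encoding* of $\sigma$ is the word $x_h=h(\iota\sigma)$. The set of all encodings obeys these rules:

- (W1) $\emptyset\to0$, and $\{h,h'\}\to h+\alpha h'$ for all $h,h'\in\mathcal H$ and $\alpha\in\mathbb F_q$;
- (W2) $H\to\mathcal H$ for every hyperplane $H$ that is not of the form $H_{\sigma\sigma'}$.

Conversely, every large set obeying them has the agreement pattern of a set of encodings.

**Lemma 7.** *Suppose $A\subseteq\mathbb F_q^{\mathcal H}$ obeys (W1) and (W2), and $|A|>q^5$. Then there is an injection $\delta:A\to\Sigma$ such that any $x,x'\in A$ agree exactly on $H_{\delta(x)\delta(x')}$.*

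*Proof.* By (W1), the set on which $x$ and $x'$ agree is a subspace of $\mathcal H$. Let $D(x,x')\subseteq\mathbb F_q^{48}$ be its annihilator. Transitivity of equality gives
$$D(x,x'')\subseteq D(x,x')+D(x',x'').\tag{8}$$
Call distinct words *near* if $\dim D(x,x')=1$, and *far* otherwise. By (W2), near words agree exactly on some $H_{\sigma\sigma'}$. Write $\pi(x,x')=\{\sigma,\sigma'\}$. We need three facts.

(a) *Each word is far from at most $q^2$ words.* Let $\xi_x$ be the real unit vector proportional to $(\mathbf 1[x_h=\alpha]-1/q)_{h,\alpha}$. Then
$$\langle\xi_x,\xi_{x'}\rangle=\frac{q^{-\dim D(x,x')}-1/q}{1-1/q}.$$
This is $0$ for near words and at most $-1/q$ for far words. If $x_1,\dots,x_f$ are far from $x$, then
$$0\le\Big\|\frac fq\,\xi_x+\sum_i\xi_{x_i}\Big\|^2\le f-\frac{f^2}{q^2},$$
so $f\le q^2$.

(b) *For fixed $x$, a given pair equals $\pi(x,x')$ for at most $q-1$ words $x'$.* These words and $x$ agree on one hyperplane. Being distinct, they differ pairwise at any fixed coordinate outside it.

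(c) *The three pairs of three mutually near words either coincide or form a triangle.* By (8), each of the three lines $D$ lies in the sum of the other two. If two pairs coincide, then all three do. Otherwise we have three distinct edges on at most six independent points, with dependent difference vectors. These edges contain a cycle.

Fix $x$ and a word $x_0$ near it. By (a) and (c), there are at least $q^5-2q^2$ words $x'$ near $x$ for which $\pi(x,x')$ meets $\pi(x,x_0)$. So some $\sigma$ lies in $\pi(x,x')$ for at least $(q^5-2q^2)/2$ words $x'$.

Suppose $x_1$ is near $x$ and $\sigma\notin\pi(x,x_1)$. Each of the words just counted is either far from $x_1$, or has one of the two pairs joining $\sigma$ to $\pi(x,x_1)$. This gives $(q^5-2q^2)/2\le q^2+2(q-1)$, which is false for $q\ge2$. Hence $\sigma$ lies in every pair at $x$. Define $\delta(x)=\sigma$.

Let $x,x'$ be near. They have at least $|A|-2-2q^2>q-1$ common near words. By (b), one of them, $x''$, has $\pi(x,x'')\ne\pi(x,x')$. The three pairs form a triangle, so no point lies in all three. Therefore $\delta(x)\ne\delta(x')$, and $\pi(x,x')=\{\delta(x),\delta(x')\}$.

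Finally, suppose $x,x'$ are far. The same count gives common near words $x_1,x_2$ with $\delta(x_1)\ne\delta(x_2)$. Both values differ from $\delta(x)$ and $\delta(x')$. By (8),
$$D(x,x')\subseteq\operatorname{span}\{\iota\delta(x)-\iota\delta(x_i),\ \iota\delta(x')-\iota\delta(x_i)\}\qquad(i=1,2).$$
By independence, these two spans intersect only in multiples of $\iota\delta(x)-\iota\delta(x')$. This contradicts $\dim D(x,x')\ge2$. So all distinct words are near, and the lemma follows. ∎

Take a circuit whose inputs are the $m=2d+4$ symbols of $\omega$ and which computes all of $e_i$, $e_ia_c$ and $(1-e_i)w$. Its gates have the form $g=\gamma(g_1,g_2)$, with $\gamma:\mathbb F_q^2\to\mathbb F_q$ arbitrary. Computing the indicators of all possible prefixes of $j$ shows that $O(td)$ gates suffice. Inputs and gates are called *registers*.

Let $s=m+k+1$, and introduce free *pads* $u_1,\dots,u_s\in\mathbb F_q^6$. Their purpose is to make windows take many values. The *control coordinates*, with their intended contents, are:

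- a coordinate $x_g=g(\omega)$ for each register $g$;
- for each $r\le s$, a *pad window* encoding $(u_r,0,0)$;
- for each $r$ and each register $g$, a *register window* encoding $(u_r,g(\omega),0)$;
- for each $r$ and each gate $g=\gamma(g_1,g_2)$, a *gate window* encoding $(u_r,g_1(\omega),g_2(\omega))$.

Each symbol of $\sigma$ is a linear functional of $\iota\sigma$. So a window has eight designated coordinates that display the symbols of $\sigma$ in an encoding. The *basic* coordinates are the $m$ input coordinates $x_g$ and the first six designated coordinates of each pad window.

Windows with the same index $r$ are joined by *links*, each carrying a map $\psi:\Sigma\to\Sigma$. Every register window has a link to the pad window, with $\psi(u,\alpha,\alpha')=(u,0,0)$. The gate window of $g=\gamma(g_1,g_2)$ has links to the register windows of $g_1$, $g_2$ and $g$. Their maps send $(u,\alpha,\alpha')$ to $(u,\alpha,0)$, $(u,\alpha',0)$ and $(u,\gamma(\alpha,\alpha'),0)$, respectively.

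Let $\mathcal R$ be the following list of rules:

1. (W1) and (W2) in every window.
2. For each link and all $\sigma,\sigma'\in\Sigma$, the coordinates $H_{\sigma\sigma'}$ of the first window determine the coordinates $H_{\psi(\sigma)\psi(\sigma')}$ of the second.
3. The coordinate $x_g$ and the seventh designated coordinate of each register window of $g$ determine each other.
4. (R1)–(R3), written in terms of the coordinates $x_g$.

Every right side in $\mathcal R$ is a control coordinate. Both $|\mathcal R|$ and the total size of the left sides are at most $t(qk)^{O(1)}$.

Let $\mathcal D^*$ be the set of intended words $(x,z)$, with $(\omega,z)\in B^*$ and arbitrary pads. It has size $q^{6s}|B^*|$, and it obeys $\mathcal R$ and (R4). For item 2, note that two encodings that agree on $H_{\sigma\sigma'}$ are either equal or are the encodings of $\sigma$ and $\sigma'$.

**Lemma 8.** *Suppose $\mathcal D$ obeys $\mathcal R$ and (R4), and some pad window takes more than $q^5$ values on $\mathcal D$. Then there is a map $x\mapsto\omega(x)$ such that, for any two words of $\mathcal D$ and every register $g$,*
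$$x_g=x'_g\iff g(\omega(x))=g(\omega(x')).\tag{9}$$
*Consequently $\{(\omega(x),z):(x,z)\in\mathcal D\}$ is admissible.*

*Proof.* Let $r$ be the index of that pad window. By item 2 with $\sigma=\sigma'$, every window of index $r$ determines it. Hence Lemma 7 applies to the projection of $\mathcal D$ to each such window.

Let $\delta,\delta'$ be the resulting maps at the two ends of a link. Item 2 gives
$$H_{\psi\delta(x)\,\psi\delta(x')}\subseteq H_{\delta'(x)\,\delta'(x')}.$$
If $\delta'(x)\ne\delta'(x')$, it follows that $\{\psi\delta(x),\psi\delta(x')\}=\{\delta'(x),\delta'(x')\}$. Apply this to two words $x'$ whose $\delta'$-values differ from each other and from $\delta'(x)$. We obtain $\psi\delta(x)=\delta'(x)$.

For a register $g$, let $\hat g(x)$ be the seventh symbol of the decoded value of its register window of index $r$. The links give $\hat g=\gamma(\hat g_1,\hat g_2)$ at every gate. Thus $\hat g(x)=g(\omega(x))$, where $\omega(x)$ consists of the values $\hat g(x)$ at the inputs. Item 3 and Lemma 7 now give (9), which transfers (R1)–(R4) to the decoded pairs. ∎

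### C. From rules to a graph: proof of Lemma 5

A vertex has only one recovery set, while a control coordinate is the right side of many rules. We enforce these rules through additional vertices.

*The graph.* Put $k'=s+\lceil\log_q|\mathcal R|\rceil=O(k)$. Every symbol of $z$ is a vertex, whose neighborhood is the left side of its rule (R4). Every control coordinate $v$ is also a vertex.

For each such $v$, list the left sides of the rules $N\to v$ of $\mathcal R$ as $N_1,\dots,N_R$, repeating each rule $q^2(|N|+k')$ times. Add *keys* $\kappa_1,\dots,\kappa_R$ and *relays* $b_1,\dots,b_R$, private to $v$, and set
$$\begin{aligned}
N(\kappa_i)&=N_i\cup\{b_i\}, & N(b_1)&=\{\kappa_1\}\cup\{\text{basic coordinates}\},\\
N(v)&=\{b_R,\kappa_R\}, & N(b_i)&=\{b_{i-1},\kappa_{i-1},\kappa_i\}\quad(i>1).
\end{aligned}$$
This is $\Gamma_{d,k}$. It has at most $t(qk)^{O(1)}$ vertices. The word $y$ consists of the control coordinates, keys and relays. Let $K$ be the total number of keys, and put
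$$P=q^{K+6s},\qquad M=P|B^*| .$$

*A code of size $M$.* Take any word of $\mathcal D^*$ and arbitrary keys. Store $v+\kappa_i$ at the relay $b_i$ of $v$. On $\mathcal D^*$, the value of $v$ is determined by each $N_i$, and also by the basic coordinates. So every vertex is recoverable, which proves part 1.

*An arbitrary code.* Let $\mathcal C$ be an RDSS code, and fix recovery functions for it, defined on all inputs. A *slice* is the set of codewords with given values of all the keys. Within a slice, the basic coordinates determine $y$, and each control coordinate is a function of any one of its relays.

Suppose a slice violates a rule $N\to v$ of $\mathcal R$. Two of its words then share a value $\xi$ on $N$ and differ at $v$. Hence they differ at every relay of $v$. For each repetition $i$ of this rule, consider the recovery function of $\kappa_i$ as a function of $b_i$, with $N$ set to $\xi$. It is not injective, so its image has at most $q-1$ elements. The value of $\kappa_i$ lies in that image.

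For a fixed $\xi$, the fraction of key vectors for which this happens is at most
$$(1-1/q)^{q^2(|N|+k')}\le q^{-|N|-k'}.$$
Summing over $\xi$ and over the rules, at most $q^{K-s}$ slices violate $\mathcal R$. Together they contain at most $q^{K-s}q^{m+6s}=Pq^{-k-1}$ values of $y$.

Next consider the slices on which every pad window takes at most $q^5$ values. Together they contain at most $q^Kq^{m+5s}=Pq^{-k-1}$ values of $y$.

These two exceptional kinds of slice account for at most $\epsilon P$ values of $y$. The words with any one value of $y$ are covered by $Q$ pieces without holes. By (5), the exceptional slices contain at most $\epsilon M$ words and are covered by at most $\epsilon M/Q^{t-1}$ pieces.

Lemma 8 applies to each remaining slice. Split these slices according to their $6s$ basic pad coordinates, obtaining at most $P$ parts. On each part, (9) shows that $\omega(x)$ determines the basic coordinates, and hence $y$. So, after a one-to-one renaming of the values of $y$, the parts are admissible sets $B_1,B_2,\dots$.

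Put $\eta=1-\sum_i|B_i|/M$. Lemma 6 gives $\eta\in[0,1]$, and we have $|\mathcal C|\le(1-\eta+\epsilon)M$. The same lemma covers the parts by at most $2qM/Q^{t-1}$ pieces, of which at most $8q\eta M/Q^{t-1}$ are plain. Adding the pieces for the exceptional slices proves part 2. This completes the proof of Lemma 5, and with it the proof of Theorem 2. ∎

## IV. Extension to vector codes

In a vector code, each vertex holds or requests an element of $\mathbb F_q^p$. Lengths and dimensions are divided by $p$. Following [8], denote the optimal values by $\mathrm{INDEX}^p_q(G)$ and $\mathrm{RDSS}^p_q(G)$, and put
$$\Delta_q^p(G)=\mathrm{INDEX}_q^p(G)+\mathrm{RDSS}_q^p(G)-n .$$
Up to rounding, [8, Sec. IV] gives $\Delta_q^p(G)\le\log_q(pn\ln q)/p$. So a vector length $p=O(1+\log_q n)$ suffices for a gap of at most one. Theorem 2 is uniform in the alphabet, and so it gives the converse.

**Corollary 9.** *For every prime power $q$ and every $p\ge1$, the directed graph $G_n$ satisfies*
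$$\Delta_q^p(G_n)\ge\frac{\log_qn}{p}-c_0\log^2\Big(\frac{\log_qn}{p}+2\Big).$$
*In particular:*

1. *If $p=o(\log_qn)$, the largest value of $\Delta_q^p$ over directed graphs on $n$ vertices is $(1+o(1))(\log_qn)/p$.*
2. *There is an absolute constant $c_2>0$ such that $\Delta_q^p(G_n)>1$ for all $1\le p\le c_2\log_qn$.*

*Proof.* Identify $\mathbb F_q^p$ with $\mathbb F_{q^p}$. Vector RDSS codes are then exactly the RDSS codes over $\mathbb F_{q^p}$. A vector index code of normalized length $m$ has at most $q^{pm}$ fibers, each of which is such a code. Hence $\Delta_q^p(G)\ge\log_{q^p}\theta_{q^p}(G)$, and Theorem 2 gives the displayed bound. Part 1 follows by comparison with the upper bound above. Part 2 holds because $\lambda-c_0\log^2(\lambda+2)>1$ for all sufficiently large $\lambda$. ∎

**Remark 1.** The graphs $G_n$ are directed and have large neighborhoods. The proof gives no corresponding statement for undirected graphs or for bounded locality. The lower bound is also vacuous once $\log_q n$ falls below an absolute constant. In particular, it does not decide whether $\theta_q(G)$ can grow like $\ln q$ for a fixed graph $G$, as Theorem 1 permits. See [6] for the large-alphabet limit in the language of guessing games.
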